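# Screening Survival Data under Covariate-Dependent Censoring: A Sharp Threshold between Linear Time and Noisy-Parity Hardness

Claude

*Autonomous unpublished manuscript*

**Summary.** Censoring is usually assumed independent of survival given all covariates, whereas marginal screening needs independence given each covariate separately. We determine what the weaker assumption costs in computation. We consider $p$ categorical covariates, of which $k$ are active, smooth positive survival densities, and a probability of at least $\theta$ that any subject's censoring time exceeds the study duration $\tau$. A covariate is found in linear time if the likelihood ratio between two of its stratum-specific survival laws leaves $[\theta,1/\theta]$ by a fixed margin. Conversely, any smooth pair of distinct laws with ratio strictly inside this interval can be made the marginal effect of every active covariate, using $O(k)$ categories, so that screening is at least as hard as learning a $k$-sparse parity with noise. That problem is conjectured to need time $p^{\Omega(k)}$. For the integrated powered density index with power $\gamma\le1$, the two regimes meet at the signal level $\tau^{1-\gamma}(1-\theta^\gamma)/(1+\theta)^\gamma$. For independent, uniformly distributed covariates we also prove the reverse reduction. With $p^{o(1)}$ observations, screening at all signal levels and learning parities at all noise rates have the same optimal running-time exponent.

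**Key words:** Computational threshold; Dependent censoring; Integrated powered density; Sparse parity; Variable screening.

## 1. Introduction

Sure screening (Fan and Lv, 2008) rests on a simple premise: if every important variable has a marginal effect, one pass through the variables will find them all. Survival versions include those of Zhao and Li (2012), He et al. (2013), Song et al. (2014), and Li et al. (2016). Hong et al. (2018) proposed the integrated powered density (IPOD) criterion, which extends the Kolmogorov filter of Mai and Zou (2015) through a power index meant to emphasize early or late differences.

Hong et al. (2018) make the standard assumption that the survival time $T$ and censoring time $C$ are independent given the covariate vector $\mathbf X$. Their stratified Kaplan–Meier estimators, however, rely on independence given each single $X_j$. The two assumptions differ when prognostic markers also influence dropout. This raises the question of whether any fast, model-free method works under the assumption that is actually made.

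Without conditional independence, survival is only partially identified (Tsiatis, 1975; Peterson, 1976), and sensitivity analysis bounds the resulting bias (Rosenbaum, 1987). With it, Robins and Ritov (1997) showed that unrestricted high-dimensional models remain statistically intractable. Sparsity removes both obstacles in our setting. On the computational side, Joshi et al. (2024) characterized the query complexity of recovering sparse functions from complete data, where marginal signals make recovery easy. Verchand et al. (2026) studied computational limits for data missing not at random. Here censoring is ignorable and every active variable has a marginal signal, yet censoring alone can make the problem hard.

We make three contributions, all for categorical covariates and smooth positive densities. First, we identify, up to a boundary case, exactly which marginal survival effects censoring can hide when the number of categories may grow in proportion to $k$. This gives an explicit threshold for IPOD. The hardness is proved by reduction from noisy parities, so it applies to arbitrary algorithms. Second, for independent uniform covariates we prove a reduction in the opposite direction, so the parity assumption cannot be avoided. Third, for the same designs with a fixed even number $R\ge4$ of categories and a small signal $\varepsilon$, we show that the exponent of $p$ for statistical query algorithms has order $\min\{k,R(1-\theta)^2/\varepsilon^2\}$.

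Section 2 sets up the problem, and Section 3 states the results. Section 4 gives examples, including an asymmetry between early and late effects. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. IPOD under Covariate-Dependent Censoring

We observe $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$ and $\mathbf X\in\{1,\dots,R\}^p$. Follow-up ends at $\tau$, and later times are recorded as $\infty$. Thus survival laws are measures on $[0,\tau]\cup\{\infty\}$.

Let $F_{jr}$ be the law of $T$ given $X_j=r$, with density $f_{jr}$ on $[0,\tau]$. The IPOD index with power $\gamma>0$ is

$$
\mathcal I_j^{(\gamma)}=\max_{r,r'}\sup_{t\le\tau}\Big|\int_0^t(f_{jr}^\gamma-f_{jr'}^\gamma)\Big|.
$$

For $\theta\in(0,1)$, define the *excess* of covariate $j$ by

$$
e_j=\max_{r,r'}\sup_E\{\theta F_{jr}(E)-F_{jr'}(E)\},
$$

where $E$ ranges over measurable sets. It vanishes exactly when all likelihood ratios between strata lie in $[\theta,1/\theta]$. Put

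$$
\varepsilon^*_\gamma=\tau^{1-\gamma}\frac{1-\theta^\gamma}{(1+\theta)^\gamma}\quad(0<\gamma\le1),\qquad \varepsilon^*_\gamma=\infty\quad(\gamma>1).
$$

**Proposition 1.** *For $0<\gamma\le1$, we have $\mathcal I_j^{(\gamma)}\le\varepsilon^*_\gamma+3\tau^{1-\gamma}e_j^\gamma$.*

### 2.1. A Marginal Rule

Divide $[0,\tau]$ into $J$ equal intervals $I_1,\dots,I_J$, and let $I_{J+1}=\{\infty\}$. Set $O_b=I(Y\in I_b,\delta=1)$ for $b\le J$, and $O_{J+1}=I(Y>\tau)$. For a random vector $V$, write

$$
D_j(V)=\max_{r,r'}\|E(V\mid X_j=r)-E(V\mid X_j=r')\|_1 .
$$

Let $\widehat D_j$ be the sample version of $D_j(O)$, with empty averages set to zero. Given $\Delta\in(0,1]$, we select

$$
\widehat{\mathcal M}=\{j:\widehat D_j\ge\Delta/4\}.\tag{1}
$$

This takes $O(np+pR^2J)$ operations and makes no attempt to correct for censoring.

### 2.2. Computational Cost

A rule *succeeds* on a class of laws if, under each law and with probability at least $3/4$, it returns at most $p/2$ indices that include the active set $\mathcal M$. Our lower bounds apply even to this weak goal. Our algorithms return a number of indices that is bounded independently of $p$.

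Rules may be randomized. Arithmetic and sampling from fixed distributions have unit cost. Constants in $O(\cdot)$ may depend on all parameters other than $n$ and $p$.

In the problem $\mathrm{Par}(k,\eta)$, each example consists of $p$ uniform bits and a label. The label is the sum modulo 2 of the bits in an unknown $k$-set $S$, flipped independently with probability $\eta$. A *solver* returns $S$ with probability at least $3/4$. For every fixed $\eta\in(0,1/2)$, the problem is conjectured to require time $p^{\Omega(k)}$. Valiant (2015) solves it in time about $p^{0.8k}$.

A *statistical query rule* (Kearns, 1998) adaptively submits functions of $(Y,\delta,\mathbf X)$ with values in $[-1,1]$. It receives their expectations with arbitrary errors of size at most a tolerance $\zeta$.

## 3. Sure Screening Properties

We use the following conditions.

(A1) $T$ and $C$ are independent given $\mathbf X$, and $P(C>\tau\mid\mathbf X)\ge\theta$.

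(A2) The law of $T$ given $\mathbf X$ depends only on $\mathbf X_{\mathcal M}$, where $|\mathcal M|\le k$. Each conditional law is *$B$-regular*: its density on $[0,\tau]$ is $B$-Lipschitz with values in $[1/B,B]$, and its mass at $\infty$ is at least $1/B$.

(A3) $P(X_j=r)\ge\rho>0$ for all $j,r$, and $\sum_j\operatorname{var}\{E(g\mid X_j)\}\le\Lambda\operatorname{var}(g)$ for every function $g$ of $\mathbf X$.

(A4) $\min_{j\in\mathcal M}\mathcal I_j^{(\gamma)}\ge\varepsilon$.

Condition (A1) lets censoring depend on all $p$ covariates. Condition (A3) bounds the largest eigenvalue of the correlation matrix of the orthonormalized dummy variables, in the manner of Fan and Song (2010). Condition (A4) is the usual marginal signal requirement. A *uniform design* has independent covariates, each uniform on its $R$ categories. It satisfies (A3) with $\rho=1/R$ and $\Lambda=1$.

**Theorem 1.** *Assume (A1)–(A3), and take $J=\lceil4B\tau^2/\Delta\rceil$ in (1). With probability at least $1-2^{J+2}pR\exp(-n\rho\Delta^2/2048)$,*

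$$
\{j:e_j\ge\Delta\}\subset\widehat{\mathcal M}\qquad\text{and}\qquad|\widehat{\mathcal M}|\le\frac{128\Lambda(1+B\tau)^2}{\rho\Delta^2}.
$$

The next theorem shows that every regular two-group effect strictly on the other side can be hidden.

**Theorem 2.** *Let $F_0\ne F_1$ be regular laws with $\theta_1F_1\le F_0$ and $\theta_1F_0\le F_1$ for some $\theta_1>\theta$. There are constants $B,R_0$ and $\eta\in(0,1/2)$, depending only on $F_0,F_1,\theta$, with the following property.*

*For all $k\ge2$ and $p\ge6k$, there are laws $P_S$, indexed by the $k$-subsets of $\{1,\dots,p\}$, that satisfy (A1)–(A2) with $\mathcal M=S$. The design is uniform with $R=R_0k$ categories. For every $j\in S$, the set of stratum laws $\{F_{jr}\}_r$ equals $\{F_0,F_1\}$. Moreover:*

*(a) Under $P_S$, the outcome $(Y,\delta)$ is independent of any set of covariates that omits a member of $S$.*

*(b) A rule that succeeds on $\{P_S\}$ with $n$ subjects in time $\mathsf T$ yields a solver for $\mathrm{Par}(k,\eta)$ with $O(n\log p)$ examples and time $O\{(\mathsf T+np)\log p\}$.*

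*(c) A statistical query rule that succeeds on $\{P_S\}$ makes at least $\zeta^2\binom pk/4$ queries.*

*If $F_0=F_1$ on $[0,t_0]$, the finite censoring times may be given any prescribed law on $[0,t_0]$. The choice $t_0=0$ is always available.*

Theorems 1 and 2 do not refer to a particular screening index. For IPOD they give the following threshold.

**Corollary 1.** *Fix $\theta\in(0,1)$ and $\gamma,\varepsilon>0$.*

*(a) If $\varepsilon>\varepsilon^*_\gamma$, then for any constants in (A1)–(A4) and all large $p$, rule (1) with suitable $\Delta$ and $J$ succeeds with $O(\log p)$ subjects in time $O(p\log p)$.*

*(b) If $\varepsilon<\varepsilon^*_\gamma$, there are $B,R_0,\eta$, independent of $k$, for which the following holds. For $k\ge2$ and $p\ge6k$, conclusions (b) and (c) of Theorem 2 apply to every rule that succeeds under (A1)–(A4) for uniform designs with $R_0k$ categories.*

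For the Kolmogorov index, $\gamma=1$, the threshold is $(1-\theta)/(1+\theta)$. Signals tending to zero, the usual subject of screening theory, lie below it for every fixed $\theta<1$. For $\gamma>1$, no signal level is safe uniformly over the regularity constant $B$.

We next show that, for uniform designs, noisy parity is the only obstacle.

**Theorem 3.** *Fix $k\ge2$, $\theta\in(0,1)$ and $\gamma>0$. Consider screening under (A1)–(A4) for uniform designs, with $p$ large.*

*(a) For every $\eta\in(0,1/2)$, there are $R,B$ and $\varepsilon>0$, with $R$ depending only on $\theta$, such that a successful rule yields a solver for $\mathrm{Par}(k,\eta)$ at the cost stated in Theorem 2(b).*

*(b) For every $R,B,\varepsilon$, there is $\eta\in(0,1/2)$ such that a solver for $\mathrm{Par}(k,\eta)$ in dimension $p+k$, with $n$ examples and time $\mathsf T$, yields a successful rule. The rule uses $O(n+\log p)$ subjects and time $O\{n^5(\mathsf T+p)\log p\}$.*

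*(c) For every $R,B,\varepsilon$, some rule succeeds with $O(\log p)$ subjects in time $O(p^k\log p)$.*

**Corollary 2.** *In the setting of Theorem 3, restrict all algorithms to $p^{o(1)}$ observations. The following two numbers are equal:*

- *the infimum of $c\ge1$ such that, for all $R,B,\varepsilon$, some rule succeeds in time $O(p^c)$;*
- *the infimum of $c\ge1$ such that, for all $\eta\in(0,1/2)$, some solver for $\mathrm{Par}(k,\eta)$ runs in time $O(p^c)$.*

The restriction on sample size includes the ultrahigh dimensional regime $\log p=n^\alpha$. Corollary 2 uses no unproved assumption.

Theorem 2 lets the number of categories grow with $k$. When that number is fixed, the cost rises gradually as the signal weakens.

**Theorem 4.** *Fix $\gamma>0$ and $B\ge\max(4,4\tau,1/\tau)$. There are positive constants $c_0,c_1,c_2$, depending only on $\gamma,\tau,B$, with the following property. Let $k\ge2$, let $R\ge4$ be even, let $\varepsilon\le c_0(1-\theta)$, and put*

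$$
d_i=\min\big\{k,\lfloor c_iR(1-\theta)^2/\varepsilon^2\rfloor\big\},\qquad i=1,2.
$$

*Under (A1)–(A4), for uniform designs and large $p$, every successful statistical query rule makes at least $\zeta^2\binom p{d_1}/4$ queries. Some rule succeeds with $O(p^{d_2})$ queries of constant tolerance, or with $O(\log p)$ subjects in time $O(p^{d_2}\log p)$.*

## 4. Examples

**Example 1 (proportional hazards).** Let $F_0$ and $F_1$ have constant hazards $\lambda$ and $\kappa\lambda$, where $\kappa>1$. Their likelihood ratio ranges from $e^{-(\kappa-1)\lambda\tau}$ to $\kappa$. Theorem 2 therefore applies when

$$
\max\{\kappa,e^{(\kappa-1)\lambda\tau}\}<1/\theta.
$$

With $\theta=1/2$ and $\lambda\tau=1$, every active covariate can have an exact marginal hazard ratio of $1.5$ and still be hidden.

**Example 2 (marginal screening).** The laws in Example 1 satisfy the distributional conditions of Hong et al. (2018). They also have $\sum_j\mathcal I_j^{(\gamma)}=O(1)$, because inactive covariates are independent of $T$. By Theorem 2(a), the law of $(Y,\delta,X_j)$ is the same for every $j$. Any common marginal criterion thus selects active and inactive variables with equal probability, at every sample size.

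Consequently, when $p$ greatly exceeds their size bound, Theorem 1 and Corollary 1 of that paper cannot both hold under independence given $\mathbf X$ alone. They need a further condition, such as independence given each $X_j$.

**Example 3 (early and late effects).** Suppose censoring is gradual, with conditional hazard at most $\bar\lambda$, and assume (A2)–(A3).

An immediate effect cannot be hidden. Suppose $f_{jr}(0)-f_{jr'}(0)\ge\kappa>0$, and set

$$
\tau'=\min[\tau,\ \kappa/\{2B(\bar\lambda+2)\}],\qquad\theta'=e^{-\bar\lambda\tau'}.
$$

On $[0,\tau']$ we have $\theta'f_{jr}-f_{jr'}\ge\kappa-2B\tau'-B\bar\lambda\tau'\ge\kappa/2$. The excess at horizon $\tau'$ is therefore at least $\kappa\tau'/2$. Theorem 1, applied at that horizon, finds the covariate in linear time, however small the fixed effect $\kappa$ is.

A delayed effect can be hidden. Suppose two distinct regular laws agree on $[0,t_0]$ and their ratio lies in a closed subinterval of $(e^{-\bar\lambda t_0},e^{\bar\lambda t_0})$. Apply Theorem 2 with $\theta=e^{-\bar\lambda t_0}$, giving finite censoring times the exponential law of rate $\bar\lambda$ conditioned on $[0,t_0]$. Then, for $t\le t_0$,

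$$
P(C>t\mid\mathbf X)=1-q+qe^{-\bar\lambda t}
$$

for some $q=q(\mathbf X)\in[0,1]$. The censoring hazard is thus at most $\bar\lambda$.

## 5. Discussion

Conditional independence identifies the survival law, and sparsity makes screening statistically feasible. If noisy parities are hard, however, a fast model-free method cannot use these facts in the worst case. It is guaranteed to find only effects too large to be concealed by informative censoring of the same magnitude. Guarantees for smaller effects require further structure, such as a model for survival or censoring, or an effect present from the start of follow-up.

The lower bounds are worst-case statements and do not say that typical studies are hard. We have not settled the boundary $\varepsilon=\varepsilon^*_\gamma$. The reverse reduction and Theorem 4 are proved only for uniform designs, and the lower bound in Theorem 4 only for statistical queries. An exact description of the effects that a time-varying bound on censoring can hide also remains open.

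## 6. Supplementary Materials: Proofs

Put $B_1=1+B\tau$. We repeatedly use the following fact. If $g$ is $2B$-Lipschitz on $[0,\tau]$, comparison with its interval averages gives

$$
\int_0^\tau g_+\le\sum_{b\le J}\Big(\int_{I_b}g\Big)_++\frac{2B\tau^2}{J}.\tag{2}
$$

The same bound holds with absolute values in place of positive parts.

### 6.1. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Fix two stratum laws $F_1,F_0$, with densities $f_1,f_0$, and let $E=\{t\le\tau:f_1>f_0\}$. Adding the inequalities $\theta F_1(E)-F_0(E)\le e_j$ and $\theta F_0(E^c)-F_1(E^c)\le e_j$ gives

$$
\int_0^\tau(f_1-f_0)_+\le\frac{1-\theta+2e_j}{1+\theta}.
$$

Let $g=\max(f_0,\theta f_1)$. Subadditivity gives $g^\gamma-f_0^\gamma\le(\theta f_1-f_0)_+^\gamma$.

The function $(1-x^\gamma)/(1-x)^\gamma$ is nonincreasing on $[0,1)$, and $g\ge\theta f_1$. Hence

$$
f_1^\gamma-g^\gamma\le c_\theta(f_1-f_0)_+^\gamma,\qquad c_\theta=\frac{1-\theta^\gamma}{(1-\theta)^\gamma}\le1.
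$$

By Hölder's inequality, for every $t\le\tau$,

$$
\int_0^t(f_1^\gamma-f_0^\gamma)\le\tau^{1-\gamma}\Big\{e_j^\gamma+c_\theta\Big(\frac{1-\theta+2e_j}{1+\theta}\Big)^\gamma\Big\}\le\varepsilon^*_\gamma+3\tau^{1-\gamma}e_j^\gamma.
$$

Exchanging the two laws completes the proof. ∎

**Lemma 1.** *Assume (A3).*

*(a) For any bounded random vector $V$,*

$$
\sum_jD_j(V)^2\le\frac{2\Lambda}{\rho}\Big[\sum_b\operatorname{sd}\{E(V_b\mid\mathbf X)\}\Big]^2 .
$$

*(b) For $x\in(0,1]$, we have $\max_j|\widehat D_j-D_j(O)|\le2x$ with probability at least $1-2^{J+2}pRe^{-n\rho x^2/8}$.*

*Proof.* For each coordinate, $D_j(V_b)^2\le(2/\rho)\operatorname{var}\{E(V_b\mid X_j)\}$. Sum over $j$ using (A3), and apply Minkowski's inequality to $D_j(V)\le\sum_bD_j(V_b)$. This proves (a).

A given stratum has fewer than $n\rho/2$ subjects with probability at most $e^{-n\rho/8}$. Otherwise, apply Hoeffding's inequality to the inner products of $O$ with the $2^{J+1}$ sign vectors. The stratum mean then has $\ell_1$ error above $x$ with probability at most $2^{J+1}e^{-n\rho x^2/4}$. A union bound proves (b). ∎

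*Proof of Theorem 1.* Let $O_b^*=I(T\in I_b)$. By (A1),

$$
\theta E(O_b^*\mid\mathbf X)\le E(O_b\mid\mathbf X)\le E(O_b^*\mid\mathbf X).\tag{3}
$$

Thus

$$
\theta F_{jr}(I_b)-F_{jr'}(I_b)\le E(O_b\mid X_j=r)-E(O_b\mid X_j=r').
$$

Sum the positive parts and apply (2) to $\theta f_{jr}-f_{jr'}$. This gives $D_j(O)\ge e_j-\Delta/2$.

Use Lemma 1(b) with $x=\Delta/16$. Every $j$ with $e_j\ge\Delta$ is selected, and every selected $j$ has $D_j(O)\ge\Delta/8$. Since $E(O_b\mid\mathbf X)\le B\tau/J$ for $b\le J$, Lemma 1(a) gives $\sum_jD_j(O)^2\le2\Lambda B_1^2/\rho$. The size bound follows. ∎

### 6.2. The Hidden Model

The idea is to add a biased key bit to a bit that summarizes the active covariates. The bias lets marginal effects through. Censoring then makes the key exactly unbiased among the uncensored subjects, which erases those effects from the data.

Choose a dyadic number $a\in(1/2,1/(1+\theta)]$ and a set $A\subset\mathbb F_2^m$ with $|A|=a2^m$. Put $\vartheta=(1-a)/a\in[\theta,1)$. For $z\in\mathbb F_2^m$ and $w\in\{0,1\}$, define a distribution $K(\cdot\mid z,w)$ on three types:

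| | type $\mathrm c$ | type $+$ | type $-$ |
|---|---|---|---|
| $z\in A$ | $1-\vartheta$ | $\vartheta w$ | $\vartheta(1-w)$ |
| $z\notin A$ | $0$ | $1-w$ | $w$ |

Because $a\vartheta=1-a$, for both values of $w$,

$$
2^{-m}\sum_zK(\cdot\mid z,w)=\pi(\cdot):=(2a-1,\ 1-a,\ 1-a).\tag{4}
$$

Let $\xi\in\mathbb F_2^m$ have independent Bernoulli$(\eta)$ coordinates, where $0<\eta<1/2$. Define

$$
K_\eta(o\mid z,w)=E\,K(o\mid z+\xi,w).
$$

This kernel also satisfies (4). With $Q(z)=P(z+\xi\in A)$, put

$$
G(z)=1-(1-\vartheta)Q(z)\ge\theta,\qquad\mu(z,w)=K_\eta(+\mid z,w)/G(z).
$$

Then $\mu(z,1)=\vartheta Q(z)/G(z)$ and $\mu(z,0)=1-\mu(z,1)$.

Let $\bar\alpha$ be the average of $\mu(z,1)$ over $z$. The map $q\mapsto\vartheta q/\{1-(1-\vartheta)q\}$ is strictly convex, fixes $0$ and $1$, and sends $a$ to $1/2$. The function $Q$ has mean $a$. It is nonconstant, since convolution with the law of $\xi$ is injective. Therefore

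$$
\bar\alpha>1/2,\qquad\text{and}\qquad\bar\alpha\to a\ \text{ as }\eta\to0.\tag{5}
$$

Let $X_j=(u_j,v_j)$ be independent and uniform on $\mathbb F_2^m\times\{1,\dots,N\}$, with $N\ge3$. Put $w_j=I(v_j=1)$. For a $k$-set $S$, define

$$
U=\sum_{j\in S}u_j\in\mathbb F_2^m,\qquad W=\sum_{j\in S}w_j\pmod 2.
$$

Take regular laws $\Phi_+,\Phi_-$ that agree on $[0,t_0]$, and a law $\Psi$ on $[0,t_0]$. Under $P_S$, given $\mathbf X$, draw independently

$$
T\sim\mu(U,W)\Phi_++\{1-\mu(U,W)\}\Phi_-,\qquad C\sim G(U)\delta_\infty+\{1-G(U)\}\Psi,
$$

where $\delta_\infty$ is the point mass at $\infty$. Conditions (A1) and (A2) hold with $\mathcal M=S$.

Since $k\ge2$, the variable $U$ remains uniform and independent of $W$ given any one $X_j$. For $j\in S$, the stratum law is therefore

$$
\begin{cases}\alpha\Phi_++(1-\alpha)\Phi_-,&w_j=1,\\(1-\alpha)\Phi_++\alpha\Phi_-,&w_j=0,\end{cases}\qquad\alpha=\tfrac12+(1-2/N)^{k-1}(\bar\alpha-\tfrac12).\tag{6}
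$$

In particular, $\alpha>1/2$ and $\alpha\ge\bar\alpha-k/N$.

The observed outcome can be generated in two steps. First draw a type $o\sim K_\eta(\cdot\mid U,W)$. Then:

- for type $\pm$, report an uncensored draw from $\Phi_\pm$;
- for type $\mathrm c$, report a draw from $\Phi_+$ censored by an independent draw from $\Psi$.

The second case is valid because $\Phi_+=\Phi_-$ on $[0,t_0]$. Given $o$, the outcome is thus drawn from a fixed law that involves neither $\mathbf X$ nor $S$.

**Lemma 2.** *Without knowing $S$, one can turn $m$ examples of $\mathrm{Par}(k,\eta)$ into one observation from $P_S$, in time $O(p)$.*

*Proof.* Stack the examples. Their bits form independent uniform vectors $u_1,\dots,u_p\in\mathbb F_2^m$, and their labels form $z_0=\sum_{j\in S}u_j+\xi$.

Draw $o\sim K(\cdot\mid z_0,0)$. Draw $z_1$ with probabilities $2^{-m}K(o\mid z_1,1)/\pi(o)$. Draw the $v_j$ independently and uniformly, and set

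$$
u_j'=u_j+w_j(z_0+z_1),\qquad j=1,\dots,p.
$$

Report $X_j=(u_j',v_j)$, together with an outcome generated from $o$.

The vector $z_0$ is uniform and independent of $\xi$. By (4), for each $w\in\{0,1\}$ the pair $(z_w,o)$ has probabilities $2^{-m}K(o\mid z,w)$ and is independent of $(\xi,v)$.

Given $(z_0,z_1,o,\xi,v)$, the array $u$ is uniform subject to $\sum_{j\in S}u_j=z_0+\xi$. Its translate $u'$ is therefore uniform subject to

$$
\sum_{j\in S}u_j'=z_0+\xi+W(z_0+z_1)=z_W+\xi.
$$

Given $v$, the probability of $(u',\xi,o)$ is consequently

$$
P(\xi)\cdot2^{-m}K\Big(o\,\Big|\sum_{j\in S}u_j'+\xi,\ W\Big)\cdot2^{-m(p-1)}.
$$

Summing over $\xi$ gives $2^{-mp}K_\eta(o\mid\sum_{j\in S}u_j',W)$, as required. ∎

Shifting parity examples to obtain related secrets is a device from key-dependent message security (Applebaum et al., 2009).

### 6.3. Proofs of Theorem 2, Corollary 1 and Theorem 3(a)

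*Proof of Theorem 2.* Since $F_0\ne F_1$, we have $\theta_1<1$. Choose $a_1$ and a dyadic $a$ with

$$
1/(1+\theta_1)<a_1<a\le1/(1+\theta).
$$

By (5) and (6), there are $\eta>0$ and $N_0\ge2$, independent of $k$, such that $N=N_0k$ gives $\alpha\ge a_1$. Set $R_0=2^mN_0$ and

$$
\Phi_+=\frac{\alpha F_1-(1-\alpha)F_0}{2\alpha-1},\qquad\Phi_-=\frac{\alpha F_0-(1-\alpha)F_1}{2\alpha-1}.
$$

This is the randomized-response decomposition used in differential privacy (Kairouz et al., 2015).

The two numerators dominate $\{a_1(1+\theta_1)-1\}$ times $F_0$ and $F_1$, respectively. Hence $\Phi_\pm$ are regular probability laws, with a constant independent of $k$. They agree wherever $F_0$ and $F_1$ do. By (6), the stratum laws are exactly $F_1$ and $F_0$.

(a) If $j\in S$ is omitted, averaging over $u_j$ makes $U$ uniform. By (4), the type then has law $\pi$ whatever the other covariates are.

(b) Permute the coordinates at random, simulate $n$ subjects by Lemma 2, run the rule, and undo the permutation. Replace any output larger than $p/2$ by the empty set. Each $j\in S$ is selected with probability at least $3/4$. By symmetry, each $j\notin S$ is selected with probability at most $(p/2)/(p-k)\le3/5$.

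Repeat $O(\log p)$ times with fresh examples, and keep the indices selected in more than two thirds of the runs. Hoeffding's inequality shows that the result is $S$ with probability at least $3/4$.

(c) We use the orthogonality method of Blum et al. (1994). A query about the outcome is equivalent to a query about $(\mathbf X,o)$, by conditional expectation. Let $P_0$ make $o\sim\pi$ independent of $\mathbf X$, and put $L_S=dP_S/dP_0-1$ for the laws of $(\mathbf X,o)$. There are three types, so $E_0L_S^2\le2$.

For $S\ne S'$, averaging over $u_j$ with $j\in S\setminus S'$ gives $E_0L_SL_{S'}=0$. By Bessel's inequality, every query $\phi$ satisfies

$$
\sum_S(E_S\phi-E_0\phi)^2\le2.
$$

Fix the rule's randomness and answer its $q$ queries by their $P_0$ expectations. These answers are valid for all but $2q/\zeta^2$ sets $S$. An output of size at most $p/2$ contains at most a fraction $2^{-k}\le1/4$ of all $k$-sets. Averaging over $S$ and the randomness, success requires

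$$
\frac34\le\frac14+\frac{2q}{\zeta^2\binom pk}.
$$

This proves (c). ∎

*Proof of Corollary 1.* For (a), Proposition 1 and (A4) give $e_j\ge\{(\varepsilon-\varepsilon^*_\gamma)/(3\tau^{1-\gamma})\}^{1/\gamma}$ for $j\in\mathcal M$. Apply Theorem 1.

For (b), let $\varphi$ be a smooth positive probability density on $[0,\tau]$. For $1/2<q<1/(1+\theta)$, take

$$
F_1=q\varphi+(1-q)\delta_\infty,\qquad F_0=(1-q)\varphi+q\delta_\infty.
$$

Theorem 2 applies, and the IPOD signal is $\{q^\gamma-(1-q)^\gamma\}\int\varphi^\gamma$. For $\gamma\le1$ and uniform $\varphi$, this tends to $\varepsilon^*_\gamma$ as $q\uparrow1/(1+\theta)$. For $\gamma>1$, the integral can be made arbitrarily large. ∎

*Proof of Theorem 3(a).* Use Section 6.2 with the given $\eta$, with $N=3$ and $t_0=0$. Let $\Phi_+$ and $\Phi_-$ spread masses $3/4$ and $1/4$, respectively, uniformly over $[0,\tau]$, with the remainder at $\infty$. Since $\alpha>1/2$, (6) gives a positive signal $\varepsilon$ that does not depend on $p$. The proof of Theorem 2(b) now applies. ∎

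### 6.4. Proofs of Theorem 3(b), Theorem 3(c) and Corollary 2

Let $\mathcal V$ consist of the $2J$ observable variables

$$
O_b\quad\text{and}\quad(J/\tau)\int_{I_b}I(Y\ge t)\,dt,\qquad b\le J.
$$

All take values in $[0,1]$. For $V\in\mathcal V$, a set $S$, and categories $\mathbf r=(r_i)_{i\in S}$, define

$$
c(V,S,\mathbf r)=E\Big[V\prod_{i\in S}\{I(X_i=r_i)-1/R\}\Big].
$$

Put $L=\gamma B^{|\gamma-1|}$, a Lipschitz constant for $x^\gamma$ on $[1/B,B]$.

**Lemma 3.** *Assume (A1)–(A4) and a uniform design. There are $J$ and $\beta\in(0,1)$, independent of $p$, such that every $j\in\mathcal M$ lies in a set $S\subset\mathcal M$ with $|c(V,S,\mathbf r)|\ge\beta$ for some $V$ and $\mathbf r$. At most $8J/\beta^2$ sets have a coefficient of absolute value at least $\beta/2$.*

*Proof.* By (A4), two stratum densities of $X_j$ differ somewhere by at least $\varepsilon/(L\tau)$. By independence, the same holds for the conditional densities at two values $x,x'$ of $\mathbf X_{\mathcal M}$ that differ only in coordinate $j$.

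The conditional hazards $\lambda(t\mid x)$ are bounded by $B^2$ and are $(B^2+B^4)$-Lipschitz in $t$. Since $f=\lambda\exp(-\int\lambda)$, the two hazards differ at some time by at least

$$
s=\frac{\varepsilon}{L\tau(1+B^2\tau)}.
$$

Take $J\ge4(B^2+B^4)\tau/s$. After possibly exchanging $x$ and $x'$, there are an interval $I_b$ and a number $u\in[0,B^2]$ such that, on $I_b$,

$$
\lambda(t\mid x)\ge u+s/4,\qquad\lambda(t\mid x')\le u-s/4.
$$

By (A1) and (A2),

$$
E\Big\{O_b-u\int_{I_b}I(Y\ge t)\,dt\ \Big|\ \mathbf X_{\mathcal M}=x\Big\}=\int_{I_b}\{\lambda(t\mid x)-u\}P(Y\ge t\mid\mathbf X_{\mathcal M}=x)\,dt.
$$

The at-risk probability is at least $\theta/B$. So this expression is at least $s\tau\theta/(4JB)$ at $x$, and at most its negative at $x'$. Hence, for some $V\in\mathcal V$, the function $h(x)=E(V\mid\mathbf X_{\mathcal M}=x)$ satisfies

$$
|h(x)-h(x')|\ge\beta_0:=\frac{s\tau\theta}{2JB(1+B^2\tau)}.
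$$

Expanding $\prod_{i\in\mathcal M}R\,I(X_i=x_i)$ gives

$$
h(x)=\sum_{S\subset\mathcal M}R^{|S|}c(V,S,x_S).
$$

Terms with $j\notin S$ cancel in $h(x)-h(x')$, leaving at most $2^k$ terms. Thus $\beta=\min(\beta_0,1)(2R)^{-k}$ works.

The products defining $c$ have norm at most one and are orthogonal for distinct sets. For each $V$, Bessel's inequality therefore allows at most $4/\beta^2$ sets with a coefficient of absolute value at least $\beta/2$. ∎

*Proof of Theorem 3(c).* With $O(\log p)$ subjects, Hoeffding's inequality gives estimates of all coefficients with $|S|\le k$, simultaneously accurate to $\beta/4$, with probability at least $7/8$. *Accept* a set if one of its estimated coefficients has absolute value at least $3\beta/4$. By Lemma 3, the union of the accepted sets contains $\mathcal M$ and has at most $8Jk/\beta^2$ elements. ∎

*Proof of Theorem 3(b).* We use the solver to propose sets for this acceptance test, adapting the isolation argument of Feldman et al. (2009). Put $\eta=(1-\beta)/2$. Stop every call to the solver after time $\mathsf T$.

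One round uses $n$ fresh subjects. Choose uniform categories $r_1,\dots,r_p$ and a uniform matrix $\Gamma\in\mathbb F_2^{(p+k)\times\ell}$, where $\ell$ is the least integer with $2^{\ell/2}\ge4n$. For each $V\in\mathcal V$, do the following.

1. Convert each subject into conditionally independent signs $x_1,\dots,x_p,y$, with conditional means $I(X_i=r_i)-1/R$ and $V$, respectively. Then $x$ is uniform on the cube. The Fourier coefficient of $E(y\mid x)$ at $S$ is $c(V,S,\mathbf r_S)$.

2. Append $k$ independent uniform signs to $x$. For each $i\in\{0,\dots,k-1\}$, multiply $y$ by the first $i$ of them. One choice pads any given nonempty set of size at most $k$ to size exactly $k$. Write $g$ for the resulting regression function.

3. For each $b\in\mathbb F_2^\ell$, transform every example as follows. Draw a uniform $z\in\mathbb F_2^\ell$, flip the coordinates of $x$ indicated by $\Gamma z$, and multiply $y$ by $(-1)^{b\cdot z}$. Identifying sets with binary vectors, the regression function becomes
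$$
g_b=\sum_{S':\,\Gamma^{\mathrm T}S'=b}\hat g(S')\chi_{S'},\qquad\chi_{S'}(x)=\prod_{i\in S'}x_i .
$$

4. For each multiple $\kappa$ of $1/(4n)$ in $[-1,1]$, multiply the labels by independent signs of mean $\kappa$. Run the solver, and record its output with the padding removed.

Fix a triple $(V,S,\mathbf r)$ from Lemma 3. The random categories agree with $\mathbf r$ on $S$ with probability at least $R^{-k}$. Condition on such a choice, use the correct padding, and still write $S$ for the padded set.

Take $b=\Gamma^{\mathrm T}S$. Every other set $S'$ satisfies $\Gamma^{\mathrm T}S'=b$ with probability $2^{-\ell}$. Parseval's identity gives

$$
E_\Gamma\|g_b-\hat g(S)\chi_S\|_1\le2^{-\ell/2}\le1/(4n).
$$

Also, some $\kappa$ in the grid satisfies $|\kappa\hat g(S)-\beta|\le1/(4n)$.

For this call, the total variation distance between the $n$ inputs and genuine $\mathrm{Par}(k,\eta)$ examples, averaged over $\Gamma$, is at most

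$$
\frac n2\Big(\frac1{4n}+\frac1{4n}\Big)=\frac14.
$$

So the solver returns $S$ with probability at least $1/2$.

After $\lceil2R^k\log(8k)\rceil$ rounds, a suitable set has been proposed for every $j\in\mathcal M$, with probability at least $7/8$. Apply the acceptance test to the proposed sets of size at most $k$, and return the union of those accepted. This succeeds with probability at least $3/4$.

There are $O(n^3)$ solver calls, each needing $O(np\ell)$ preparation. The stated time bound follows. ∎

*Proof of Corollary 2.* With $p^{o(1)}$ observations, each reduction turns time $O(p^c)$, $c\ge1$, into time $p^{c+o(1)}$, and again uses $p^{o(1)}$ observations. ∎

### 6.5. Proof of Theorem 4

*Upper bound.* Put $\sigma=\varepsilon/(2L)$. By (A4), each active covariate has two stratum densities at $L^1$ distance at least $2\sigma$. With $J\ge2B\tau^2/\sigma$, inequality (2) gives $D_j(O^*)\ge\sigma$ for all $j\in\mathcal M$.

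Estimate every $D_j(O)$ within $\sigma/8$, and let $H$ contain the indices whose estimate is at least $\sigma/4$. By Lemma 1(a), $|H|=O(1)$.

An active index outside $H$ has $D_j(O^*-O)\ge\sigma/2$. On the other hand, (3) and Lemma 1(a) give

$$
\sum_jD_j(O^*-O)^2\le2RB_1^2(1-\theta)^2.
$$

So at most $32L^2B_1^2R(1-\theta)^2/\varepsilon^2$ active indices lie outside $H$. Take $c_2=\max(32L^2B_1^2,c_1)$, with $c_1$ defined below.

Apply the acceptance test of Section 6.4 only to sets of size at most $k$ with at most $d_2$ elements outside $H$. There are $O(p^{d_2})$ such sets, and they include every subset of $\mathcal M$. All steps use only bounded expectations to constant accuracy. This proves both upper bounds.

*Lower bound.* Set

$$
c_0=\gamma4^{-|\gamma-1|}\tau^{1-\gamma}/13,\qquad c_1=c_0^2/2,\qquad d=d_1 .
$$

Then $d\ge2$. Let $X_j=(u_j,v_j)$ be uniform on $\{-1,1\}\times\{1,\dots,N\}$, where $N=R/2$. For a $d$-set $S$, put

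$$
Z=\prod_{j\in S}u_j,\qquad g=\sin\Big[\omega\sum_{j\in S}\{I(v_j=1)-I(v_j=2)\}\Big],\qquad\omega=\min\{1,(N/d)^{1/2}\}.
$$

Define

$$
(G,\mu)=\begin{cases}(\theta,\ 1/2+g/4),&Z=1,\\(1,\ 1/2-\theta g/4),&Z=-1.\end{cases}
$$

Given $\mathbf X$, let $T$ be uniform on $[0,\tau]$ with probability $\mu$, and $\infty$ otherwise. Independently, let $C=\infty$ with probability $G$, and $C=0$ otherwise. Conditions (A1) and (A2) hold.

The three observed types have probabilities $1-G$, $G\mu$ and $G(1-\mu)$. Their averages over $Z$ do not depend on $g$. The proof of Theorem 2(c) therefore applies with $d$ in place of $k$.

It remains to verify (A4). For $j\in S$,

$$
P(T\le\tau\mid X_j)=\frac12+\frac{1-\theta}{8}E(g\mid v_j).
$$

Since $\omega^2/N\le1/d$,

$$
E(g\mid v_j=1)=-E(g\mid v_j=2)=\sin\omega\,\Big\{1-\frac{2(1-\cos\omega)}N\Big\}^{d-1}\ge\frac{\sin\omega}{e}.
$$

As $\sin\omega\ge0.84\,\omega$, the two event probabilities differ by at least $(1-\theta)\omega/13$. Both lie in $[1/4,3/4]$, so

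$$
\mathcal I_j^{(\gamma)}\ge c_0(1-\theta)\omega\ge\varepsilon.\qquad∎
$$
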